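# Efficient Loss Functions for Generalized Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the choice of convex loss affects the accuracy of isotonic regression in $d\ge3$ dimensions. For a uniform design and signals that are small relative to the noise, the fit is asymptotically a deterministic function of the signal. The loss, the error distribution and the sample size enter through one number, so every loss has a Pitman efficiency. For $d\ge4$ we show that the efficiency of a loss with derivative $\psi$ is $(E\psi')^d/(E|\psi|^{d/(d-1)})^{d-1}$ up to a factor $C^d$, where $C$ is absolute. The $d$-th moment of the score therefore replaces Fisher information. For every $d\ge3$ and every regular log-concave error density, some convex loss is strictly more efficient than the negative log-likelihood. Under Gaussian errors the $l_d$ loss has the smallest maximal risk up to an absolute constant. The risk of least squares is larger by a factor of order $\sqrt d$, and it needs $d^{d/2}e^{O(d)}$ times as many observations.

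## 1 Introduction

This paper asks which loss should be used for multivariate isotonic regression, and shows that likelihood gives the wrong answer once there are three covariates. Suppose $y_i=f(x_i)+\varepsilon_i$ for $i=1,\dots,n$. The $x_i$ are independent and uniform on $\Omega=[0,1]^d$, the errors are i.i.d. and independent of the design, and $f$ is isotonic, i.e., nondecreasing in each coordinate. Given a convex loss $\rho$, let $\hat f$ be any measurable choice of solution to
$$\min\Big\{\sum_{i=1}^n\rho(y_i-g(x_i)):\ g\text{ isotonic on }\Omega\Big\}.\tag{1}$$
Luss and Rosset (2014) solve (1) for differentiable losses by generalized isotonic recursive partitioning (GIRP), and Painsky and Rosset (2016) treat nondifferentiable losses. These algorithms make the choice of loss a statistical question. Luss and Rosset choose in the two customary ways, using a negative log-likelihood when the model is known and Huber's loss when outliers are expected.

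Both customs rest on the classical efficiency formula in Table 1. Álvarez and Yohai (2012) prove that it governs (1) when $d=1$, and Feng et al. (2024) maximize it over convex losses in linear regression.

For $d\ge3$, the results we know of concern rates. Han et al. (2019) show that least squares has risk $n^{-1/d}$ over bounded signals and $n^{-2/d}$ at constant signals, up to logarithms. Han (2021) reduces the logarithmic factor in the first bound, and the multiplier inequality of Han and Wellner (2019) bounds the effect of the noise by a Lorentz norm. Such bounds cannot rank two losses that share a rate. Closest in spirit to our work is Bean et al. (2013), who find that likelihood need not be optimal in linear regression with proportionally many parameters. There, however, least squares remains optimal for Gaussian errors.

| | Classical theory | Problem (1), $d\ge4$, up to a factor $C^d$ in efficiency |
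|---|---|---|
| Efficiency of $\psi=\rho'$ | $(E\psi')^2/E\psi^2$ | $(E\psi')^d/(E\lvert\psi\rvert^{d/(d-1)})^{d-1}$ |
| Best efficiency | $Es^2$ | $E\lvert s\rvert^d$ |
| Best $\psi$ | $s$ | $\mathrm{sign}(s)\lvert s\rvert^{d-1}$, centered |
| Best loss for Gaussian errors | $l_2$ | $l_d$ |

*Table 1: Efficiency of convex losses for log-concave errors with score $s$.*

Our main contribution is the last column of Table 1, together with a proof that the likelihood loss is strictly inefficient for all $d\ge3$. The results hold uniformly over isotonic signals whose amplitude tends to zero, however slowly. This covers constant signals and the $n^{-1/d}$ worst case at low signal-to-noise ratio.

Section 2 develops the theory and Section 3 applies it to Gaussian errors. The longer proofs are in the Appendix. We begin with notation.

### 1.1 Definitions

Throughout, $d\ge3$, $D=d-1$ and $q=d/(d-1)$. We write $|A|$ for volume, $\|g\|$ for the norm in $L^2(\Omega)$, and $[g]_r$ for $g$ clipped to $[-r,r]$. A *box* has sides parallel to the axes, and $\sigma$ is an independent random sign. Constants $c,C$ are absolute unless subscripted or stated otherwise.

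Let $\psi$ be the left derivative of $\rho$ and let $\mu(v)=E\psi(\varepsilon+v)$. Put $q^*=q$ for $d\ge4$ and $q^*=2$ for $d=3$. The loss is *admissible* if $\psi(\varepsilon+v)\in L^{q^*}$ for $v$ near $0$, $\psi(\varepsilon)$ is not a.s. zero, $\mu(0)=0$, and $a=\mu'(0)$ exists and is positive.

We use the volume-preserving coordinates $(z,t)\in\mathbb R^D\times\mathbb R$, where $z_i=x_i-x_d$ and $t=d^{-1}\sum_i x_i$. For the coordinatewise order,
$$x\preceq x'\ \Longrightarrow\ |z-z'|_\infty\le|x-x'|_1=d(t'-t).\tag{2}$$
Two sets are *incomparable* if no point of one is comparable to a point of the other.

Only the trace of an upper set $U\subset\mathbb R^d$ on a bounded region will matter, so we may assume $U\ne\emptyset,\mathbb R^d$. Its boundary is then the graph of $h(z)=\inf\{t:(z,t)\in U\}$. The function $t-h(z)$ is isotonic in $x$, and its gradient $\nu(z)$, the *normal*, lies in the probability simplex. Since $\partial_ih=1/d-\nu_i$, the function $h$ is 2-Lipschitz for the sup norm and $|\nabla h|_2\le1$. Define
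$$j(\nu)=d(\nu_1\cdots\nu_d)^{1/d}\le1,\qquad J(U;B)=\int j(\nu(z))\,1\{(z,h(z))\in B\}\,dz,$$
and write $J(U)=J(U;\Omega)$.

For a centered integrable variable $\xi$, attach independent copies of $\xi$ as marks to a unit-rate Poisson process on $\mathbb R^d$. Let $\xi(A)$ be the sum of the marks in $A$, and let $S(A)=\max_U\xi(U\cap A)$, the maximum being over upper sets. With $A(w,\delta)=\{z\in(0,w)^D,\ |t|<\delta w\}$, the *tension* of $\xi$ is
$$\tau(\xi)=\sup_{w,\delta>0}\frac{ES(A(w,\delta))}{((1+2d\delta)w)^D}.$$
For an admissible loss, set
$$\eta(\rho)=\tau(\psi(\varepsilon))/a,\qquad\mathrm{eff}(\rho)=\eta(\rho)^{-d}.$$

## 2 Efficiency of Isotonic Regression with Convex Loss Functions

Section 2.1 introduces a deterministic version of the cut problem behind GIRP. Section 2.2 shows that it describes the fit, and evaluates the tension. Section 2.3 optimizes over losses.

### 2.1 The cut problem and its deterministic counterpart

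Each step of GIRP solves, within a group of observations, a problem of the form
$$\max_U\sum_{x_i\in U}\psi(y_i-\lambda).\tag{3}$$
On the whole sample, the level set $\hat U=\{\hat f>\lambda\}$ solves (3) for every $\lambda$ (see Hochbaum and Queyranne 2003). Indeed, for any upper set $U$, the fits on $\hat U\setminus U$ can be lowered slightly, and those on $U\setminus\hat U$ raised slightly, without losing isotonicity. By optimality and convexity, the sum of $\psi(y_i-\lambda)$ is nonnegative over the first set and nonpositive over the second.

When $d\ge3$, small adjustments of a cut collect a nearly deterministic amount of noise per unit of boundary. This suggests replacing (3) by
$$\max_UZ_\lambda(U),\qquad Z_\lambda(U)=\beta J(U)+\int_{U\cap\Omega}(f-\lambda).\tag{4}$$
Lemma 12 shows that the solutions of (4) are the level sets of one function, which we denote by $T_\beta f$. The map $T_\beta$ involves neither the loss nor the errors, and $T_{r\beta}(rf)=rT_\beta f$ for $r>0$. The geometric mean in $J$ comes from invariance under diagonal scalings, as in the longest chain problem (Bollobás and Winkler 1988; Deuschel and Zeitouni 1995).

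### 2.2 Properties of the fit

The first theorem says that the loss and the sample size matter only through $n\,\mathrm{eff}(\rho)$.

**Theorem 1.** *Let $\rho$ be admissible, let $\beta_n=\eta(\rho)n^{-1/d}$, and let $r_n\to0$ be positive. Uniformly over isotonic $f$ with $|f|\le r_n$,*
$$E\big\|[\hat f]_{r_n}-[T_{\beta_n}f]_{r_n}\big\|^2=o(r_nn^{-1/d}).$$

The remainder is negligible both at a constant signal and in the worst case.

**Corollary 2.** *There are a nonzero function $u_0$ and a constant $k_d\in(0,\infty)$, depending only on $d$, such that the following hold for every admissible loss.*

*(a) If $f=0$, then $E\|[n^{1/d}\hat f]_K-[\eta(\rho)u_0]_K\|^2\to0$ for every $K>0$.*

*(b) With the supremum taken over isotonic $f$,*
$$\lim_{r\to0}\ \limsup_{n\to\infty}\ \frac{n^{1/d}}r\sup_{|f|\le r}E\|[\hat f]_r-f\|^2=k_d\,\eta(\rho).$$

Two losses thus have the same limiting error when $n_1\mathrm{eff}(\rho_1)=n_2\mathrm{eff}(\rho_2)$, so $\mathrm{eff}(\rho_1)/\mathrm{eff}(\rho_2)$ is their Pitman relative efficiency. The central result evaluates the tension, with constants that do not depend on the dimension.

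**Theorem 3.** *Let $\xi$ be centered. For $d\ge3$,*
$$\tfrac14\max(\|\xi_+\|_q,\|\xi_-\|_q)\le\tau(\xi)\le C_d\|\xi\|_2.$$
*For $d\ge4$,*
$$\tfrac18\|\xi\|_q\le\tau(\xi)\le C\|\xi\|_q.$$

In particular, for $d\ge4$, Corollary 2 applies to least squares whenever the errors are centered and have $d/(d-1)$ moments. Their variance may be infinite.

We also use two elementary properties from Lemma 7. Conditional expectation does not increase $\tau$. If $\chi_p$ is an independent Bernoulli$(p)$ variable, then
$$\tau(\chi_p\xi)=p^{1/q}\tau(\xi).\tag{5}$$
Thinning therefore reduces the tension faster than it reduces the standard deviation. This is why likelihood fails.

### 2.3 Relations to likelihood and Fisher information

Let the errors have a uniformly continuous density $\varphi$ and distribution function $F$. Following Feng et al. (2024, Lemma 1), let $\Gamma$ be the least concave majorant of $\varphi\circ F^{-1}$ on $[0,1]$. Both functions are continuous and vanish at the endpoints, and $\varphi=\varphi\circ F^{-1}\circ F$. The *projected score* $s=-\Gamma'\circ F$ is nondecreasing, and equals $-\varphi'/\varphi$ when $\varphi$ is log-concave. It satisfies $Es(\varepsilon)=0$ and
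$$E[s(\varepsilon)1\{\varepsilon>w\}]=\Gamma(F(w))\ge\varphi(w).\tag{6}$$
Equality holds unless $s$ is constant near $w$, and holds everywhere in the log-concave case. Put $I_d=E|s(\varepsilon)|^d\in(0,\infty]$.

**Theorem 4.** *For $d\ge3$, every admissible loss has $\mathrm{eff}(\rho)\le8^dI_d$. For $d\ge4$, the supremum of $\mathrm{eff}(\rho)$ over admissible losses is at least $c^dI_d$.*

**Proof.** By Fubini's theorem,
$$\mu(v)=\int_0^v\!\!\int\varphi(w-u)\,d\psi(w)\,du.$$
Suppose $I_d<\infty$. By (6) and $Es(\varepsilon)=0$, the inner integral is at most $E[s(\varepsilon)\psi(\varepsilon+u)]$. As $u\to0$, dominated convergence gives $\psi(\varepsilon+u)\to\psi(\varepsilon)$ in $L^q$. Hence
$$a\le E[s(\varepsilon)\psi(\varepsilon)].\tag{7}$$
Hölder's inequality and Theorem 3 give $a\le I_d^{1/d}\|\psi(\varepsilon)\|_q\le8I_d^{1/d}\tau(\psi(\varepsilon))$.

For the second claim, let $\psi$ be $\mathrm{sign}(s)\min(|s|,K)^{d-1}$ minus its mean, and put $m=E\min(|s(\varepsilon)|,K)^d$. The finite measure $d\psi$ is carried by the points where (6) is an equality. So $a=\int\varphi\,d\psi=E[s(\varepsilon)\psi(\varepsilon)]\ge m$. Theorem 3 gives $\tau(\psi(\varepsilon))\le2Cm^{1/q}$, and therefore $\mathrm{eff}(\rho)\ge m/(2C)^d$. Let $K\to\infty$. ∎

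For log-concave $\varphi$, the same computation gives equality in (7). It also applies when $s(\varepsilon)$ and $\psi(\varepsilon+v)$, for $v$ near $0$, are square integrable.

The next result involves no unspecified constants and holds already for $d=3$.

**Theorem 5.** *Let $d\ge3$ and $\varphi=e^{-\rho}$, where $\rho$ is convex and differentiable on $\mathbb R$ and $\rho'(\varepsilon+v)\in L^2$ for $v$ near $0$. There are admissible differentiable convex losses $\rho_p$, $0<p<1$, such that*
$$\frac{\mathrm{eff}(\rho_p)}{\mathrm{eff}(\rho)}=1+\Big(\frac d2-1\Big)(1-p)+o(1-p)\qquad\text{as }p\uparrow1.$$
*In particular, the negative log-likelihood is not the most efficient loss.*

**Proof.** The function $Q=s\circ F^{-1}$ is continuous and nondecreasing on $(0,1)$, and vanishes at some $u_*$. Define
$$Q_p(u)=\begin{cases}Q(u/p),&u\le pu_*,\\ Q(1-(1-u)/p),&u\ge1-p(1-u_*),\\ 0,&\text{otherwise},\end{cases}$$
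and let $\rho_p'=\psi_p=Q_p\circ F$. Then $\psi_p$ is continuous and nondecreasing, and $|\psi_p|\le|s|$. Moreover, $\psi_p(\varepsilon)$ has the law of $\chi_ps(\varepsilon)$, so by (5) its tension is $p^{1/q}\tau(s(\varepsilon))$.

We claim that $\int(Q-Q_p)^2=o(1-p)$. Let $G=|Q|$ on $(0,u_*)$ and $G=0$ on $[u_*,\infty)$. Since $G$ is nonincreasing, for each $\gamma>0$,
$$\int_0^\gamma(G(u)-G(u/p))^2du\le\int_0^\gamma(G(u)^2-G(u/p)^2)\,du\le(1-p)\int_0^\gamma G^2.$$
The integral over $[\gamma,\infty)$ is at most $(1-p)\|G\|_1\sup_{u\ge\gamma}(G(u)-G(u/p))=o(1-p)$. Letting $\gamma\to0$ proves the claim on $(0,u_*)$, and $(u_*,1)$ is symmetric.

The likelihood loss has $a=I:=\int Q^2$. Since $\int Q_p^2=pI$, the loss $\rho_p$ has
$$a_p=\int QQ_p=\tfrac12(1+p)I-o(1-p).$$
The ratio of efficiencies is $(a_p/I)^dp^{1-d}$, which has the stated expansion. ∎

Differentiability cannot be dropped. For Laplace errors, $s(\varepsilon)$ is a random sign and $E[\psi(\varepsilon)\mid s(\varepsilon)]=a\,s(\varepsilon)$. Thus $\eta(\rho)\ge\tau(\sigma)$ for every loss, with equality for $l_1$.

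## 3 Performance evaluation

We now take standard Gaussian errors, so that $s(\varepsilon)=\varepsilon$. We compare the usual losses with $l_d$ and with the insensitive loss $(|u|-b)_+$ of support vector regression (Vapnik 1995).

**Proposition 6.** *(a) For $d\ge4$, up to absolute constants,*
$$\eta(l_2)\asymp1,\qquad\eta(l_d)\asymp\inf_\rho\eta(\rho)\asymp d^{-1/2}.$$
*Hence $(cd)^{d/2}\le\mathrm{eff}(l_d)/\mathrm{eff}(l_2)\le(Cd)^{d/2}$.*

*(b) Let $d\ge3$ and $p=\Pr(|\varepsilon|>b)$. Relative to any Huber loss, or any power loss with exponent in $[1,2]$, the insensitive loss has efficiency at least*
$$p\Big(\sqrt{\frac2\pi}\,\frac{2\varphi(b)}p\Big)^d.$$

**Proof.** Theorem 3 gives $\eta(l_2)=\tau(\varepsilon)\asymp1$. For $\psi(u)=\mathrm{sign}(u)|u|^{d-1}$ we have $a=E|\varepsilon|^d$ and $\|\psi(\varepsilon)\|_q=a^{1/q}$, so $\eta(l_d)\le C/\|\varepsilon\|_d$. Theorem 4 gives $\eta(\rho)\ge1/(8\|\varepsilon\|_d)$ for all $\rho$. Since $\|\varepsilon\|_d\asymp\sqrt d$, this proves (a).

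For the Huber and power losses in (b), $\psi$ is odd and $\psi(u)/u$ is nonincreasing for $u>0$. Chebyshev's association inequality, under the law weighted by $|\varepsilon|$, gives
$$a=E[\varepsilon\psi(\varepsilon)]\le E|\psi(\varepsilon)|/E|\varepsilon|.$$
Conditioning on the sign of $\varepsilon$ gives $\tau(\psi(\varepsilon))\ge\tau(\sigma)E|\psi(\varepsilon)|$. So these losses have $\eta\ge\tau(\sigma)\sqrt{2/\pi}$. The insensitive loss has $a=2\varphi(b)$ and, by (5), tension $p^{1/q}\tau(\sigma)$. The unknown $\tau(\sigma)$ cancels in the ratio. ∎

| Dimension $d$ | 6 | 8 | 10 | 20 |
|---|---|---|---|---|
| Threshold $b$ | 2 | 2.5 | 3 | 4 |
| Relative efficiency, at least | 2.0 | 8.2 | 41 | $2.2\times10^6$ |

*Table 2: The bound of Proposition 6(b).*

The entries of Table 2 are limits as $n\to\infty$ with $d$ fixed. They are not simulation results, and in high dimensions very large samples may be needed to approach them.

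## 4 Conclusion

In three or more dimensions, the freedom to choose the loss in (1) is useful even when the errors are exactly Gaussian. Efficiency is governed by the tension of $\psi(\varepsilon)$, and for $d\ge4$ the tension is equivalent to the $L^{d/(d-1)}$ norm.

Our comparison concerns clipped, fully fitted solutions of (1) at low signal-to-noise ratio. It does not cover early stopping, or estimators of a different form such as the block estimator of Deng and Zhang (2020). We identify the best loss only up to an absolute constant in risk, and the exact order of the tension for $d=3$ remains open.

## 5 Appendix

We prove Theorem 3 first, since Theorem 1 uses it. Distance between sets is the volume of their symmetric difference. A *bracket* is the family of sets lying between two sets $V^-\subset V^+$, and its volume is $|V^+\setminus V^-|$.

**Lemma 7.**

*(a) $ES(A)$ is nondecreasing and subadditive in $A$, and additive over pairwise incomparable sets. It is invariant under translations and under positive diagonal maps of determinant one.*

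*(b) $\tau$ is sublinear and lower semicontinuous in $L^1$, and conditional expectation does not increase it. It satisfies (5), $\tau(-\xi)=\tau(\xi)$ and $\tau(\xi)\le2\tau(\sigma\xi)$. Also, $\tau(\sigma\xi)$ is nondecreasing in $|\xi|$.*

*(c) For a box $B$, $ES(B)\le C_d\tau(\xi)|B|^{1/q}$ and $J(U;B)\le d|B|^{1/q}$.*

**Proof.** (a) An upper set chosen from the points in $A$ collects mean zero outside $A$. This gives monotonicity, and reduces subadditivity to the obvious disjoint case. For incomparable sets, the upper set generated by the separate optimal traces has exactly those traces. The stated maps preserve both the order and the Poisson law.

(b) For fixed $A$, $ES(A)$ is continuous in $L^1$, and $S(A)$ is a sublinear function of the marks. Jensen's inequality gives the conditioning, symmetrization and monotonicity claims. Taking complements and reflecting $x\mapsto-x$ gives $\tau(-\xi)=\tau(\xi)$. Thinning changes the intensity to $p$, which amounts to replacing $w$ by $p^{1/d}w$. This gives (5).

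(c) By (a), we may replace $B$ by a cube of side $w=|B|^{1/d}$. Up to a null set, this cube lies in a translate of $A(2w,1)$. For the second bound, the integral of $\nu_i\,dz$ over the graph in $B$ is the mass of $\partial_i1_U$ in $B$. It is therefore at most the area of the face orthogonal to axis $i$. These areas have product $|B|^{d-1}$, and Hölder's inequality applies. ∎

**Lemma 8.** *Let $Y\subset\mathbb R^D$ be a cube of side $L$, let $g$ be affine with normal $\nu$ in the simplex, and let $P=\{z\in Y,\ |t-g(z)|\le\delta L\}$ with $0<\delta\le1$. Fix $0<\gamma\le1/d$.*

*(a) If $\min_i\nu_i\ge\gamma$, then $ES(P)\le\tau(\xi)(j(\nu)+C_{d,\gamma}\sqrt\delta)L^D$.*

*(b) For fixed $\delta$, uniformly over $\min_i\nu_i\ge\gamma$, $\ \liminf_{L\to\infty}ES(P)/(j(\nu)L^D)\ge\tau(\xi)$.*

*(c) If $\min_i\nu_i<\gamma$ and $\delta\le\gamma$, then $ES(P)\le C_d\tau(\xi)\gamma^{1/d}L^D$.*

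**Proof.** Translate so that $g(0)=0$, and write $j=j(\nu)$. The map $\Lambda=\mathrm{diag}(j/(d\nu_i))$ has determinant one and sends the layer $|t|<b$ to the layer $|t-g(z)|<jb$.

For (a), put $w=\sqrt\delta L/j$. Translates of $\Lambda A(w,\sqrt\delta)$ tile the layer containing $P$ and have diameter at most $C_{d,\gamma}\sqrt\delta L$. By comparing volumes, at most $j(L/w)^D(1+C_{d,\gamma}\sqrt\delta)^D$ of them meet $P$. Apply subadditivity and the definition of $\tau$.

For (b), fix $w$ and $\delta'$. By (2), the translates of $A(w,\delta')$ by $(1+2d\delta')w\mathbb Z^D$ are pairwise incomparable. The number of their images under $\Lambda$ that lie in $P$ is $(1-o(1))jL^D/((1+2d\delta')w)^D$. Apply additivity and take the supremum over $w$ and $\delta'$.

For (c), suppose $\nu_i<\gamma$. The projection of $P$ along axis $i$ lies within $C_d\gamma L$ of a hyperplane. So $P$ is covered by $C_d\gamma^{2-d}$ boxes of volume $C_d\gamma^{d-1}L^d$. Apply Lemma 7(c), noting that $2-d+(d-1)/q=1/d$. ∎

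The next two lemmas allow the Poisson process any intensity $p$. Suppose an integrable functional $F$ depends only on a region of volume at most $v$, and changes by at most one when a point is added. Wu (2000, Proposition 3.1) gives
$$\Pr(F-EF>u)\le\exp\big(-\tfrac u2\log(1+\tfrac u{pv})\big).$$
For $N$ such functionals, a union bound yields
$$E\max_{k\le N}(F_k-EF_k)\le C\big(\sqrt{pv\log N}+\log N\big).\tag{8}$$

We also need the standard net for 2-Lipschitz functions bounded by $R$ on a cube of side $R$. Round $h/b$ to integers on a grid of spacing at most $b$. Neighboring values differ by at most 3, so we obtain a $2b$-net in the sup norm of size at most
$$(2R/b+3)\,7^{(R/b+2)^D}.\tag{9}$$
One function suffices when $b\ge R$.

**Lemma 9.** *Let the marks be centered and bounded by one. Suppose that for each $k\ge0$, a class $\mathcal V$ of subsets of a bounded region has a $2^kv$-net of log-size at most $4^{-k}H$.*

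*(a) If $\log|\mathcal V|\le H$, then $E\max_{V\in\mathcal V}\xi(V)\le C(\sqrt{pvH}+H)$.*

*(b) If $e^H$ brackets of volume at most $v$ cover $\mathcal V$, then $E\sup_{V\in\mathcal V}\xi(V)\le C(pv+H)$.*

**Proof.** The nets eventually consist of a single set, whose sum has mean zero. Chain through the nets. By (8), the links at level $k$ contribute at most $C(2^{-k/2}\sqrt{pvH}+4^{-k}H)$. Summing proves (a). For (b), bound $\xi(V)$ by $\xi(V^-)$ plus the number of points in $V^+\setminus V^-$. Apply (a), with $2v$ in place of $v$, to the first term and (8) to the second. ∎

Adding separate bounds for marks of different sizes would give only a Lorentz norm in Theorem 3. To reach $L^q$, we show that a boundary must oscillate at different length scales to collect marks of different sizes, and that it has a bounded total budget for doing so. The use of Fourier ellipsoids for this kind of problem comes from Talagrand's (2014) treatment of matching theorems.

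Extend a function $h$ on $[0,R]^D$ evenly and with period $2R$ in each coordinate. Let $\hat h(\omega)$, $\omega\in(\pi/R)\mathbb Z^D$, be its Fourier coefficients, so that $\|h\|_*^2=\sum|\hat h(\omega)|^2$ is its mean square. Define its energy near scale $\ell$ by
$$\mathcal E_\ell(h)=\ell^{-2}\sum_\omega|\hat h(\omega)|^2\min(|\ell\omega|^{5/2},1).$$

**Lemma 10.** *Let $d\ge4$ and $p,\alpha>0$, and let the marks be random signs. Let $\mathcal V$ consist of the traces on $A(R,1)$ of upper sets whose boundary function $h$, clipped to $[-R,R]$, has $\mathcal E_1(h)\le\alpha$. For all sufficiently large $R$,*
$$E\sup_{V\in\mathcal V}\xi(V)\le C(p+8^D\alpha)R^D.$$

**Proof.** We may assume $\alpha\le1$, because $\mathcal E_1(h)\le\|\nabla h\|_*^2\le1$. We verify the hypotheses of Lemma 9(b) with $v=CR^D$ and $H=C8^D\alpha R^D$.

*Nets.* The part of $h$ with $|\omega|>1$ has norm at most $\sqrt\alpha$. The part with $0<|\omega|\le1$ lies in an ellipsoid whose squared semi-axes sum to at most
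$$\alpha\sum_{0<|\omega|\le1}|\omega|^{-5/2}\le C\alpha R^D.$$
Here we compare the sum with an integral for large $R$, using $D\ge3$ and the fact that the areas of unit spheres are bounded over all dimensions. The same sum bounds the squared Gaussian width of the ellipsoid. By Sudakov's inequality, the ellipsoid has a $b$-net of log-size at most $C\alpha R^D/b^2$.

Approximating $\hat h(0)$ within $b$ costs $\log(2+R/b)$. For large $R$ this is at most $\alpha R^D/b^2$ throughout $2^{-D}\le b\le R$. For $b>R$, the zero function is a net for $h$ itself. Thus for every $b\ge2^{-D}$, our functions have a net of even functions in $\|\cdot\|_*$ with
$$\text{radius }2b+\sqrt\alpha\quad\text{and log-size at most }C\alpha R^D/b^2.\tag{10}$$
Taking $b=2^k$ gives the required nets of sets.

*Brackets.* If $\alpha>4^{-D}$, use (9) with $b=1$. Otherwise, let $L=2^m\ge1$ be the largest power of two with $\alpha L^D\le4^{-D}$. Cut $[0,R]^D$ into $N=\lfloor R/L\rfloor^D$ equal cubes $Y$. For large $R$,
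$$\tfrac14(R/L)^D\le N\le8^D\alpha R^D.$$
Put $\mathcal N(u)^2=N^{-1}\sum_Y\sup_Yu^2$, and let $\mathsf A_k$ be the moving average over a centered cube of side $2^k$.

For $k\le m$, the Cauchy–Schwarz inequality bounds $\sup_Y(\mathsf A_ku)^2$ by $2^{-kD}$ times the integral of $u^2$ over the doubled cube $2Y$. The doubled cubes overlap at most $2^D$ times and lie in one period, which has volume $(2R)^D$. Hence
$$\mathcal N(\mathsf A_ku)\le2^d(L/2^k)^{D/2}\|u\|_*.$$
The Fourier multiplier of $1-\mathsf A_k$ has modulus at most $\min(2,4^k|\omega|^2/24)$. Therefore
$$\|h-\mathsf A_kh\|_*\le2\cdot2^{5k/4}\sqrt\alpha.$$

Choose $g$ from the net (10) with $b=2^{-D}$, so that $\|h-g\|_*\le3\cdot2^{-D}$. With $\Phi_k=\mathsf A_0\cdots\mathsf A_k$,
$$\mathsf A_0h-\Phi_mg=\sum_{k<m}\Phi_k(h-\mathsf A_{k+1}h)+\Phi_m(h-g).$$
The averages commute and contract $\|\cdot\|_*$. Since $D/2\ge3/2>5/4$,
$$\mathcal N(\mathsf A_0h-\Phi_mg)\le C2^dL^{D/2}\sqrt\alpha\sum_{k\ge0}2^{k(5/4-D/2)}+6\le C.$$

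Also $|h-\mathsf A_0h|\le1$. So there are positive integers $H_Y$, with average at most $C$, such that $|h-\Phi_mg|\le H_Y$ on each $Y$. There are at most $2^{(C+1)N}$ such integer sequences. Together with the choices of $g$, they give brackets of volume $CR^D$ whose log-number is at most $C8^D\alpha R^D$. ∎

**Theorem 3:**

**Proof.** *Lower bound.* First suppose $0<\|\xi_+\|_q<\infty$, and scale so that this norm is one. Let $c_0^d=(d-1)!/d^d$ and $b(m)=c_0m_+^{1/D}$. Select each point of $A(w,\delta)$ whose mark $m$ is positive and whose height satisfies $-b(m)\le t\le0$. Let $U$ be the upper set generated by $\{t>0\}$ and the selected points.

Call a location $x$ with $t\le0$ *covered* if another selected point lies below it. The number of such points is Poisson with mean at most $E(d\,b(\xi))^d/d!=1/d$. A point at $x$ belongs to $U$ with indicator
$$1\{\text{covered}\}+1\{\text{selected}\}1\{\text{not covered}\}.$$
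The first term is independent of its centered mark, and points with $t>0$ also contribute mean zero. The Mecke formula therefore gives
$$ES(A(w,\delta))\ge w^De^{-1/d}E[\xi_+\min(b(\xi),\delta w)].$$
Let $w\to\infty$ and then $\delta\to0$. Using $d!\ge e(d/e)^d$, we obtain
$$\tau(\xi)\ge c_0e^{-1/d}\ge e^{-1}d^{-1/d}>\tfrac14.$$
If $\|\xi_+\|_q=\infty$, select only marks at most $K$. The same argument gives $\tau(\xi)\ge\frac14\|\xi_+1\{\xi\le K\}\|_q$, and we let $K\to\infty$. The bound for $\xi_-$ follows from $\tau(-\xi)=\tau(\xi)$.

*Upper bound for $d\ge3$.* By Lemma 8(b) with $g=0$,
$$\tau(\xi)\le\liminf_{R\to\infty}R^{-D}ES(A(R,1)).\tag{11}$$
Since $D\ge2$, (9) and Lemma 9(b) bound the right side by $C_d$ for random signs. Sublinearity and (5) then give
$$\tau(\xi)\le2\tau(\sigma)\int_0^\infty\Pr(|\xi|>u)^{1/q}\,du\le C_d\|\xi\|_2,$$
because $q<2$.

*Upper bound for $d\ge4$.* By Lemma 7(b), we may symmetrize, truncate, and round $|\xi|$ up to a power of two, losing a factor of at most four. After scaling, $\xi$ is symmetric and $|\xi|$ takes finitely many nonzero values $m_k=m_02^k$. Their probabilities $p_k$ satisfy $\sum_kp_km_k^q=1$.

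Put $\ell_k=16m_k^{1/D}$. These scales lie in a geometric progression with ratio $2^{1/D}$. So every clipped boundary function satisfies
$$\sum_k\mathcal E_{\ell_k}(h)=\sum_\omega|\omega|^2|\hat h(\omega)|^2\sum_k\min(|\ell_k\omega|^{1/2},|\ell_k\omega|^{-2})\le CD.$$
Rounding up, there is a finite set of positive vectors $(\alpha_k)$, independent of $R$, each with $\sum_k\alpha_k\le CD+1$, such that every $h$ has $\mathcal E_{\ell_k}(h)\le\alpha_k$ for all $k$ for one of them.

Let $X_k(\alpha)$ be the largest sum of the marks $\pm m_k$ over traces on $A(R,1)$ with $\mathcal E_{\ell_k}(h)\le\alpha$. Shrinking space by the factor $\ell_k$ turns $\mathcal E_{\ell_k}$ into $\mathcal E_1$ and gives these marks intensity $p_k\ell_k^d$. By Lemma 10, for large $R$,
$$EX_k(\alpha)\le Cm_k(p_k\ell_k^d+8^D\alpha)(R/\ell_k)^D=C(16p_km_k^q+2^{-D}\alpha)R^D.$$
Now $S(A(R,1))\le\max_{(\alpha_k)}\sum_kX_k(\alpha_k)$. By (8), exchanging this finite maximum with the expectation costs $O(R^{d/2})=o(R^D)$. Thus (11) gives
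$$\tau(\xi)\le C\big(16+2^{-D}(CD+1)\big),$$
which is bounded by an absolute constant. ∎

The next lemma replaces the noise in a cut by a multiple of $J$, uniformly over cuts.

**Lemma 11.** *Let $\xi\in L^{q^*}$ be centered, let $\tau=\tau(\xi)$, and let $K=[0,R]^d$. For each $\theta>0$ there is an $M$ such that the following hold for all large $R$.*

*(a) There is a random $\Delta\ge0$ with $E\Delta\le\theta R^D$ such that, for every upper set $U$, some upper set $V$ satisfies $|(U\triangle V)\cap K|\le MR^D$ and*
$$\xi(U\cap K)\le\tau J(V;K)+\Delta.$$

*(b) For every fixed upper set $U$, some random upper set $V$ satisfies $|(U\triangle V)\cap K|\le MR^D$ and*
$$E\xi(V\cap K)\ge\tau J(U;K)-\theta R^D.$$

**Proof.** By Theorem 3, there are bounded centered $\xi'$ with $\tau(\xi-\xi')$ arbitrarily small. By Lemma 7, replacing $\xi$ by $\xi'$ changes both sides, uniformly over sets, by a variable of mean at most $C_d\tau(\xi-\xi')R^D$. After scaling, we may thus assume $|\xi|\le1$. Without changing the trace of $U$, we may also assume $-1\le h\le R+1$.

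In this proof, constants may depend on $d$ and $\xi$. We choose $\gamma$ small, then $\delta<\gamma^2/4$ small, then a large power of two $L_0$, and finally let $R$ be large.

*Step 1: a scale at which $h$ is nearly affine.* This is a weak form of quantitative differentiation (Dorronsoro 1985). Work on the base $[-R',R']^D$, where $R'\in[R,2R)$ is a power of two. Call a dyadic cube $Y$ of side $L$ *good* if $|h-g_Y|\le\delta L/2$ on $Y$ for some affine $g_Y$ with normal $\nu_Y$ in the simplex.

There are $k$ and $\delta'>0$ such that $Y$ is good whenever the means of $\nabla h$ over its $2^{kD}$ dyadic subcubes have variance at most $\delta'$. Otherwise, rescaled counterexamples with $k\to\infty$ and $\delta'\to0$ would have a uniformly convergent subsequence. The gradient of the limit would have the same mean on every dyadic cube, so the limit would be affine, a contradiction.

The dyadic means of $\nabla h$ form a martingale bounded by one. By orthogonality of its increments, among the first $\lceil1/(\delta\delta')\rceil$ scales $L_02^{ik}$ there is one at which the average of these variances is at most $\delta\delta'$. So for some $L\in[L_0,L_1]$, with $L_1$ independent of $U$ and $R$, all but a fraction $\delta$ of the cubes of side $L$ are good.

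Round each $g_Y$ so that its normal lies in a fixed finite subset of the simplex and its central value is a multiple of $\delta L/8$, keeping $|h-g_Y|<\delta L$. For good $Y$, define the slab
$$P_Y=\{z\in Y,\ |t-g_Y(z)|\le\delta L\}.$$
For other $Y$, let $P_Y$ be the horizontal slab of half-thickness $2L$ about the rounded central value of $h$. These slabs contain the graph of $h$.

Let $K^-$ be the set of points of $K$ at distance more than $CL_1$ from $\partial K$, where $CL_1$ exceeds the diameter of every slab. A slab meeting $K^-$ lies in $K$. By Lemma 7(c), both $ES(K\setminus K^-)$ and $J(U;K\setminus K^-)$ are $o(R^D)$.

*Step 2: gluing.* Call $Y$ *useful* if it is good, all coordinates of $\nu_Y$ are at least $\gamma$, and $P_Y\subset K$. Put
$$\Sigma=\sum_{Y\text{ useful}}j(\nu_Y)L^D\le CR^D.$$
For useful $Y$, let $P_Y'$ be the part of $P_Y$ over the concentric cube of side $(1-\gamma)L$.

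The sets $P'_Y$ are pairwise incomparable. Indeed, suppose an increasing segment runs from $P_Y'$ to $P'_{\tilde Y}$. When it leaves the column over $Y$, (2) shows that $t-g_Y(z)$ has grown by at least $\gamma^2L/2>2\delta L$. So $t-h(z)>0$ there. In the same way, $t-h(z)<0$ where it enters the column over $\tilde Y$. This contradicts the isotonicity of $t-h(z)$.

Given upper sets $V_Y$ for the useful cubes, remove from $U$ the lower set generated by $\bigcup_Y(P_Y'\setminus V_Y)$. Then add the upper set generated by $\bigcup_Y(P_Y'\cap V_Y)$. The result $V$ is an upper set, and by incomparability it agrees with $V_Y$ on $P_Y'$. It differs from $U$ only where $|t-h(z)|\le2\delta L$. This gives the volume bound with $M=CL_1$.

*Step 3: proof of (b).* Choose $V_Y$ to attain $S(P_Y')$. Then $V$ is determined by the points in the sets $P_Y'$, so all other points contribute mean zero. For large $L_0$, Lemma 8(b) gives
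$$E\xi(V\cap K)\ge(1-\gamma)^d\tau\Sigma.$$
On a good cube, the mean of $\nu$ is within $C\delta$ of $\nu_Y$, by the divergence theorem. The function $j$ is concave and $1/d$-Hölder, and $j(\nu)\le d\gamma^{1/d}$ if some $\nu_i<\gamma$. Jensen's inequality on each good cube gives
$$J(U;K)\le\Sigma+C\gamma^{1/d}R^D+o(R^D).$$
This proves (b).

*Step 4: proof of (a).* Choose $V_Y=\{t>g_Y(z)\}$, so that $J(V;K)\ge(1-\gamma)^D\Sigma$. Let $G$ be the part of $K^-$ above the slabs. Then
$$\xi(U\cap K)\le S(K\setminus K^-)+\xi(G)+\sum_YS(P_Y\cap K^-).\tag{12}$$
For a fixed system of slabs, Lemmas 7(c) and 8 bound the mean of the last sum by
$$\tau\Sigma+(C_\gamma\sqrt\delta+C\gamma^{1/d})R^D.$$

It remains to control fluctuations uniformly. Neighboring slabs have central heights within $4L$ of each other. Hence, for each $L$, the log-number of slab systems is at most $H=C_\delta(R/L)^D$. Each system has volume at most $v=CLR^D$, and each $G$ is within $v$ of the trace of an upper set. By (9) and $D\ge2$, the sets $G$ have the nets required in Lemma 9(a).

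Apply that lemma to $\xi(G)$, and apply (8) to the centered last sum in (12). Include the empty set and the zero functional, so that both maxima are nonnegative. Their expectations are at most
$$C(\sqrt{vH}+H)\le C_\delta L^{-1/2}R^D.$$
Summing over the powers of two in $[L_0,L_1]$ gives at most $C_\delta L_0^{-1/2}R^D$. Let $\Delta$ be the sum of these maxima, $S(K\setminus K^-)$, and the deterministic errors. With the parameters chosen in the stated order, $E\Delta\le\theta R^D$. ∎

From here on, all volumes and integrals are taken within $\Omega$.

**Lemma 12.** *For bounded measurable $f$ and $\beta>0$, problem (4) has a solution for every $\lambda$. There is an a.e. unique function $u=T_\beta f$ such that every solution $U_\lambda$ satisfies $\{u>\lambda\}\subset U_\lambda\subset\{u\ge\lambda\}$ a.e. For every upper set $V$,*
$$Z_\lambda(U_\lambda)-Z_\lambda(V)\ge\int_{V\triangle U_\lambda}|u-\lambda|.\tag{13}$$

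**Proof.** By Lemma 7(c), the faces of $\Omega$ contribute nothing to $J$. So $J(U)$ depends only on $U\cap\Omega$ up to null sets, and we may restrict to $0\le h\le1$. These functions form a compact set under locally uniform convergence.

If $h_k\to h$, the gradients converge weakly. For each $\gamma>0$ and large $k$, the domain of integration in $J$ for $h_k$ lies in $\{z:\mathrm{dist}((z,h(z)),\Omega)\le\gamma\}$. On this fixed set, the integral of the nonnegative concave function $j$ is weakly upper semicontinuous. Letting $\gamma\to0$ shows that $J$ is upper semicontinuous, so solutions exist.

Unions and intersections correspond to minima and maxima of boundary functions. Therefore
$$Z_\lambda(U\cup V)+Z_\lambda(U\cap V)=Z_\lambda(U)+Z_\lambda(V).\tag{14}$$
For $\lambda'\ge\lambda$, this identity and the optimality of $U_{\lambda'}$ give
$$Z_\lambda(V\cup U_{\lambda'})-Z_\lambda(V)\ge(\lambda'-\lambda)|U_{\lambda'}\setminus V|.\tag{15}$$
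Taking $V=U_\lambda$ shows that solutions at different levels are nested a.e. Hence $u(x)=\sup\{\lambda\in\mathbb Q:x\in U_\lambda\}$ has the stated level sets. It is finite a.e., as one sees by comparing $U_\lambda$ with the empty and full traces and using $J\le d$.

Now take $\lambda=\lambda_0<\dots<\lambda_k$ and add $U_{\lambda_k},\dots,U_{\lambda_0}$ to $V$ in turn, applying (15) each time. Refining and extending the grid gives
$$Z_\lambda(V\cup U_\lambda)-Z_\lambda(V)\ge\int_{U_\lambda\setminus V}(u-\lambda).$$
Intersecting with solutions at lower levels gives, in the same way,
$$Z_\lambda(V\cap U_\lambda)-Z_\lambda(V)\ge\int_{V\setminus U_\lambda}(\lambda-u).$$
Adding these and using (14) proves (13). ∎

**Theorem 1:**

**Proof.** Write $R=n^{1/d}$, $r=r_n$, $\tau=\tau(\psi(\varepsilon))$ and $u=T_{\beta_n}f$. Put
$$W(U)=R^{-D}\sum_{x_i\in U}\psi(\varepsilon_i).$$
Replacing $n$ by an independent Poisson$(n)$ sample size changes $W$, uniformly in $U$, by a variable of mean $O(\sqrt n/R^D)=o(1)$. After dilation by $R$, Lemmas 7(c) and 11 therefore apply to $W$.

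Fix $\theta>0$. All estimates below are uniform in $f$ and in $|\lambda|\le r$.

*Linearization.* The differences $\psi(y_i-\lambda)-\psi(\varepsilon_i)$ are bounded in modulus by
$$\zeta_i=\psi(\varepsilon_i+2r)-\psi(\varepsilon_i-2r),$$
which is independent of $x_i$. Since $E\zeta_i=\mu(2r)-\mu(-2r)\to0$, domination gives $\zeta_i\to0$ in $L^{q^*}$. Write
$$R^{-D}\sum_{x_i\in U}\psi(y_i-\lambda)=W(U)+R\int_U\mu(f-\lambda)+\mathrm{err}(U).$$
Symmetrization, the contraction principle, Lemma 7(c) and Theorem 3 give
$$E\sup_U|\mathrm{err}(U)|\le2R^{-D}E\sup_U\Big|\sum_{x_i\in U}\sigma_i\zeta_i\Big|\le C_d\|\zeta_1\|_{q^*}+o(1)=o(1).$$

Let $U^0=\{f>\lambda\}$, which is an upper set, and define
$$\mathrm{pen}(U)=aR\int_{U\triangle U^0}|f-\lambda|.$$
Since $\mu(v)=(1+o(1))av$ for $|v|\le2r$, the level set $\hat U$ maximizes
$$W(U)-(1+o(1))\,\mathrm{pen}(U)+\mathrm{err}(U),$$
with the $o(1)$ uniform in $U$. Also, $aRZ_\lambda$ equals $\tau J-\mathrm{pen}$ plus a constant. Comparison with $U^0$ shows that $E\,\mathrm{pen}(\hat U)=O(1)$ and $\mathrm{pen}(U_\lambda)\le\tau d$.

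*Comparison of the cuts.* Apply Lemma 11(a) to $\hat U$ to obtain $V$, and Lemma 11(b) to $U_\lambda$ to obtain $V'$. Each modification has volume at most $M/R$, so it changes $\mathrm{pen}$ by at most $2aMr=o(1)$. Using the optimality of $\hat U$ in the second line,
$$\begin{aligned}E[\tau J(V)-\mathrm{pen}(V)]&\ge E[W(\hat U)-\mathrm{pen}(\hat U)]-\theta-o(1)\\&\ge E[W(V')-\mathrm{pen}(V')]-\theta-o(1)\\&\ge\tau J(U_\lambda)-\mathrm{pen}(U_\lambda)-2\theta-o(1).\end{aligned}$$
Apply (13) to $V$. Since $|[u]_r-\lambda|\le\min(|u-\lambda|,2r)$, we may then replace $V$ by $\hat U$ at a further cost of $2aMr$. This gives
$$aR\,E\int_{\hat U\triangle U_\lambda}|[u]_r-\lambda|\le2\theta+o(1).$$

Integrate over $\lambda\in(-r,r)$. For a.e. $(x,\lambda)$ with $\lambda$ strictly between $[\hat f]_r(x)$ and $[u]_r(x)$, the point $x$ lies in $\hat U\triangle U_\lambda$. Hence
$$\tfrac12aR\,E\|[\hat f]_r-[u]_r\|^2\le2r(2\theta+o(1)).$$
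Since $\theta$ is arbitrary, the theorem follows. ∎

**Corollary 2:**

**Proof.** For (a), take $r_n=Kn^{-1/d}$ in Theorem 1 and put $u_0=T_10$. For $f=0$, $\beta=1$ and small $\lambda>0$, the half-space $\{t>1/2\}$ has $Z_\lambda>0$. So $U_\lambda$ has positive volume, and $u_0\ne0$.

For (b), let $\mathcal R(\beta)=\sup_g\|[T_\beta g]_1-g\|^2$, over isotonic $g$ with $|g|\le1$. In terms of the solutions of (4) for $g$,
$$\|[T_\beta g]_1-g\|^2=2\int_{-1}^1\int_{U_\lambda\triangle\{g>\lambda\}}|g-\lambda|\,dx\,d\lambda.\tag{16}$$
The set $U_\lambda$ maximizes $\beta J$ minus the inner integral. That integral is therefore at most $d\beta$. Comparing the optimality inequalities at two values of $\beta$ shows that it is nondecreasing in $\beta$. So $\mathcal R$ is nondecreasing and $\mathcal R(\beta)\le4d\beta$.

We next show that $\mathcal R(\beta)\ge c_d\beta$ for $\beta\le1$. Divide $\Omega$ into $k^d$ cubes, where $k=\lceil1/\beta\rceil$. Some index sum $m$ is shared by between $k^D/d$ and $k^D$ of them. Let $g$ equal $-1$, $0$ or $1$ on a cube according as its index sum is below, equal to or above $m$.

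Add to $\{g=1\}$ the upper half, in $t$, of each cube with $g=0$. This upper set has $J\ge c_1$, where $c_1\in(0,1]$ depends only on $d$. For $0<\lambda\le c_1/2$, its inner integral in (16) is at most $\lambda\beta$. Hence $J(U_\lambda)\ge c_1/2$.

The boundary of $U_\lambda$ meets the interior of at most one cube on each diagonal, and so of at most $dk^D$ cubes. By Lemma 7(c), each contributes at most $dk^{-D}$ to $J$. The parts within $\gamma/k$ of cube faces contribute at most $C_d\gamma^{1/q}$ in total. Choose $\gamma$ small, depending only on $d$. Then at least $c_dk^D$ cubes contain a boundary point farther than $\gamma/k$ from their faces.

In each such cube, both $U_\lambda$ and its complement have volume at least $(\gamma/k)^d$, while $g$ is constant and $|g-\lambda|\ge\lambda$. The inner integral in (16) is thus at least $c_d\lambda\beta$. Integrating over $0<\lambda\le c_1/2$ gives the claimed bound.

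Consequently $k_d=\limsup_{\beta\to0}\mathcal R(\beta)/\beta$ lies in $(0,\infty)$. By scaling,
$$\sup_{|f|\le r}\|[T_{\beta_n}f]_r-f\|^2=r^2\mathcal R(\beta_n/r).$$
Since $\mathcal R$ is monotone and $\beta_{n+1}/\beta_n\to1$, multiplying by $n^{1/d}/r$ gives limit superior $k_d\eta(\rho)$ for every $r>0$.

Finally, Theorem 1 holds for every sequence $r_n\to0$, so a diagonal argument gives
$$\lim_{r\to0}\ \limsup_{n\to\infty}\ \frac{n^{1/d}}r\sup_{|f|\le r}E\|[\hat f]_r-[T_{\beta_n}f]_r\|^2=0.$$
The triangle inequality completes the proof. ∎
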